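\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{lemma}{\bf Lemma}
\newenvironment{pf}{\noindent\underline{\bf Proof:} }{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ead}{e^{\mathrm{ad}}}
\newcommand{\enon}{e^{\mathrm{non}}}

\title{Bounds on the Gain from Adaptive Labeling\\ for Hilbert Coresets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hilbert coreset approximates the full sample loss, as a function of the hypothesis, in a posterior-weighted $L2$-norm. We ask how much accuracy is lost when only $m$ labels can be read and the $m$ points must be chosen before any of these labels is seen. For $C$ classes and arbitrary labels we show that: i) on every instance and at every budget, the minimax root mean square error of nonadaptive selection is at most $O(\log\log C)$ times that of fully adaptive selection, and ii) for the zero-one loss, two rounds of selection can gain a factor $\Omega(\log\log C/(\log\log\log C)^{3/2})$. The largest gain from adaptivity is therefore $(\log\log C)^{1-o(1)}$.
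\end{abstract}

\section{Introduction}\label{intro}

A transductive risk bound controls the loss of a classifier on a fixed collection of examples, the \emph{full sample}. Douglas, Kumar and Prasanth \cite{DKP} obtain such bounds from the Hilbert coresets of Campbell and Broderick \cite{CB}. They regard the full sample loss as a vector in $L^2(\nu)$, where $\nu$ is a posterior on hypotheses, and approximate it using a few data points. Finding those points takes every label in the full sample. They suggest, as future work, an active scheme in which the labels already seen guide the choice of the next points.

There are conflicting indications of what such a scheme could gain. In survey sampling, where a single total is estimated, designs fixed in advance have strong optimality properties \cite{AL}. In model evaluation, on the other hand, sequential selection is used with success \cite{Kossen}. Moreover, Heinrich \cite{H1,H2} proved that adaptive Monte Carlo methods can beat nonadaptive ones by a power of the budget, even for computing means.

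In this work we ask: \emph{by what factor can adaptive labeling reduce the worst-case error in the Hilbert norm?} We compare the best adaptive and the best nonadaptive procedure on the same instance and with the same number of labels. The answer is governed by the number of classes $C$. Our contributions are as follows:

\begin{itemize}
\item The gain is always $O(\log\log C)$. The bound does not depend on the sample size, the budget, the hypothesis class, the loss or the posterior. In particular, it is an absolute constant for binary classification.

\item The gain is nevertheless unbounded, and the double logarithm is correct up to a factor $(\log\log\log C)^{3/2}$. The example uses the zero-one loss, uniform weights and two rounds of queries.
\end{itemize}

The closest earlier work concerns the adaption problem in information-based complexity. The separations in \cite{H1,H2,KNW} rely on norm constraints that couple the coordinates of the input, whereas our labels are unconstrained. Krieg, Novak and Ullrich \cite{KNU} give general upper bounds on the gain. These are polynomial in the budget and concern arbitrary linear measurements, or function values in the case of uniform approximation. For unconstrained bounded data, \cite{AL} finds minimax unbiased strategies, and \cite{CVV} finds nearly optimal semilinear estimators of a mean under a given design. To our knowledge, neither a bound independent of the budget nor an unbounded separation has been published for the problem studied here. Our proofs borrow information-theoretic pinning \cite{Mon,RT}, the van Trees argument \cite{GL}, Stein's device of superposing independent copies of a rare event \cite{Stein}, Shamir's secret sharing \cite{Shamir}, and the level-1 inequality \cite{OD}.

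\section{Problem Formulation}\label{formulation}

An \emph{instance} consists of inputs $x_1,\dots,x_N$ with weights $p_n$, a set $\mathcal Y$ of $C\ge2$ classes, hypotheses $h(\theta,\cdot)$, a loss $l$, and a distribution $\nu$ on $\theta$. All of these are known, and $\nu$ may come from earlier training. The labeling $y\in\mathcal Y^N$ is unknown. The full sample loss is
\begin{equation}\label{loss}
L(y):=\sum_{n=1}^N v_n(y_n),\qquad v_n(c):=p_n\,l(h(\cdot,x_n),c),
\end{equation}
and we assume $v_n(c)\in L^2(\nu)$. We work in the finite-dimensional span of these vectors, with the $L^2(\nu)$ norm $\|\cdot\|$.

\subsection{Adaptive and Nonadaptive Procedures}

A \emph{procedure} queries labels, possibly at random, and returns a vector $\hat L$. Its error is $\max_y(\E\|\hat L-L(y)\|^2)^{1/2}$. It is \emph{nonadaptive} if the queried set is drawn independently of $y$. We write $\ead_m$ for the infimum of the error over all procedures making at most $m$ queries, and $\enon_m$ for the infimum over the nonadaptive ones. The queried set plays the role of the coreset. In both cases $\hat L$ may be any function of the answers, and need not be a weighted sum of losses.

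Such a procedure yields a risk bound. Let $R(\nu')=\E_{\theta\sim\nu'}L(y)$ be the expected full sample risk. If the error is at most $\epsilon$, the Markov and Cauchy--Schwarz inequalities give, with probability at least $1-\delta$,
\[
|R(\nu')-\E_{\theta\sim\nu'}\hat L|\le \frac{\epsilon}{\sqrt\delta}\,\Big\|\frac{d\nu'}{d\nu}\Big\|\qquad\text{for all }\nu'\text{ with a density in }L^2(\nu).
\]

\subsection{Notation and Conventions}

We put $\Lambda:=\log\log(C+14)\ge1$, with natural logarithms. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. For $\rho\in\mathbf R^{\mathcal Y}$, let $v_n(\rho):=\sum_c\rho(c)v_n(c)$ and $|\rho|:=\sum_c|\rho(c)|$. For a random vector $X$, let
\[
\|X\|_2:=(\E\|X\|^2)^{1/2},\qquad \mmse(X\mid W):=\|X-\E[X\mid W]\|_2^2.
\]
Entropy and mutual information are $H$ and $I$. The projections onto a subspace $F$ and its orthogonal complement are $P_F$ and $P_F^\perp$. By \emph{averaging} we mean the following fact: if two nonnegative variables have means at most $\alpha$ and $\beta$, then some outcome makes them at most $2\alpha$ and $2\beta$.

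The \emph{transcript} of a procedure is its list of queries and answers. We may assume that no query is repeated and, by Jensen's inequality, that $\hat L$ is a function of the transcript. When the labels are independent, the probability of a transcript is the product of the probabilities of its answers, times a factor that does not depend on their distributions.

\section{Bounds on the Gain from Adaptive Labeling}\label{main}

\begin{theorem}\label{upper}
There is an absolute constant $A$ such that, for every instance with $C$ classes and every $m\ge0$,
\[
\enon_m\le A\Lambda\,\ead_m .
\]
The same holds for arbitrary vectors $v_n(c)$ in a real Hilbert space.
\end{theorem}

Call a problem \emph{$M$-normalized}, where $M\ge1$, if the following hold. There is a label $0$ with $v_n(0)=0$ for all $n$. We have $\sum_n\max_c\|v_n(c)\|^2\le1$. Finally, some procedure $\mathcal A$ has error at most $1$ and makes at most $M$ queries in expectation on every labeling. If $\mathcal A$ is run on independent labels $y_n\sim\rho_n$, the triangle inequality then gives
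\begin{equation}\label{product}
\Big\|\hat L-\sum_n v_n(\rho_n)\Big\|_2\le2 .
\end{equation}
The main work is the following average-case statement, proved in the appendix.

\begin{proposition}\label{bayes}
In an $M$-normalized problem, every random labeling $y$ admits a fixed set $S$ with $|S|\lesssim\Lambda M$ and $\mmse(L(y)\mid y_S)\lesssim\Lambda$.
\end{proposition}

\noindent\emph{Proof of Theorem \ref{upper}.} Assume $m<N$. Fix $\epsilon>\ead_m$ and an $m$-query procedure with error at most $\epsilon$. Order the points so that the diameters $d_n$ of the sets $v_n(\mathcal Y)$ are nonincreasing. Give each point of a set $B$ an independent uniform label from a pair attaining its diameter, and fix the other labels arbitrarily. Given the transcript, the unqueried labels in $B$ remain independent and uniform. Hence
\begin{equation}\label{unqueried}
\E\sum_{n\in B\text{ unqueried}}d_n^2\le4\epsilon^2 .
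\end{equation}
Taking $B=[N]$ shows that $\sum_{n>m}d_n^2\le4\epsilon^2$.

Let $m_0\le m$ be the least nonnegative integer with $\sum_{n>m_0}d_n^2\le8\epsilon^2$. Put $m_1=m-m_0+1$ and now take $B=[m_0]$. If $m_0\ge1$, then $m_1d_{m_0}^2>4\epsilon^2$, so (\ref{unqueried}) shows that at most $m_1$ points of $B$ are unqueried in expectation. In all cases, therefore, the procedure makes at most $2m_1$ expected queries outside $B$. We can simulate the labels on $B$ and subtract their contribution. Thus the problem on the points outside $B$ is $2m_1$-normalized after translation and division by $\sqrt8\,\epsilon$.

We query all of $B$. It remains to solve the normalized problem nonadaptively, with fewer than $m_1$ queries and mean square error $O(\Lambda^2)$. The vectors of mean square errors of such procedures, indexed by the finitely many labelings, form a convex set. By the minimax theorem it suffices to treat one prior on labelings at a time.

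Draw $y^1,\dots,y^g$ independently from the prior, draw $J_n$ independently and uniformly from $[g]$, and set $y_n=y_n^{J_n}$. Then $\|L(y)-g^{-1}\sum_jL(y^j)\|_2\le1$. Apply Proposition \ref{bayes} to $y$, and let $S_j=\{n\in S:J_n=j\}$. Given $(J_S,y_S)$, the copies are independent, and copy $j$ is conditioned only on its labels in $S_j$. By symmetry,
\[
g^{-1}\mmse\big(L(y^1)\mid S_1,y^1_{S_1}\big)\lesssim\Lambda,\qquad \E|S_1|\lesssim\Lambda m_1/g .
\]
Take $g\asymp\Lambda$ with a large enough constant. Averaging fixes a set $S_1$ of size less than $m_1$ with mean square error $O(\Lambda^2)$. \hfill\rule{2mm}{2mm}

\medskip
We point out where the double logarithm comes from. Suppose that a latent variable $U$ determines $L(y)$ approximately, and that each label carries at most $i$ nats about $U$. By simulating $\mathcal A$ we can replace $U$ with a summary carrying $O(Mi)$ nats in total. After conditioning on $O(M)$ well-chosen labels, each further label carries at most $i/2$ nats about the summary. Initially $i\le\log C$, so $O(\Lambda)$ repetitions reach $i\le1$. The later repetitions have summable cost once a subspace of dimension $O(M)$ is set aside. \emph{Algorithm 1} records this loop. It operates on the \emph{law} of $y$, so the set $S$ does not depend on the realized labels. The component set aside is then handled by truncated importance sampling.

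\begin{center}
\begin{tabular}{|l|}
\hline
\textbf{Algorithm 1 (Compress and Pin)}\\
\hline
\textbf{Given:} the law of $y$, and $i_0\ge\max_nH(y_n)$\\
$S\leftarrow\emptyset$,\quad $U\leftarrow y$,\quad $F\leftarrow\{0\}$\\
\textbf{for} $i=i_0,\ i_0/2,\ i_0/4,\dots$, until $i$ is negligible, \textbf{do}\\
\quad \textbf{if} $i\le1$, enlarge $F=F(y_S)$ by Lemma \ref{width}\\
\quad replace $U$ by a summary from Lemma \ref{compress}\\
\quad \textbf{while} some $n$ has $I(U;y_n\mid y_S)>i/2$, add $n$ to $S$\\
\textbf{return} $S$ and $F$\\
\hline
\end{tabular}
\end{center}

Proposition \ref{bayes} pays a factor $\Lambda$ in both the number of labels and the squared error. Our second result shows that the product of these losses is nearly unavoidable.

\begin{theorem}\label{lower}
For every sufficiently large $C$ there are a budget $m$ and an instance with $C$ classes, uniform weights and the zero-one loss, such that $\enon_m>0$ and
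\[
\enon_m\gtrsim\frac{\Lambda}{(\log\Lambda)^{3/2}}\,\ead_m .
\]
This gain is achieved with two rounds of queries.
\end{theorem}

\section{Instantiation of the Lower Bound}\label{construction}

The labels in our example carry shares of a secret polynomial. They also carry a key, which says how the points are divided into groups. Shares from one group can be combined, while shares from different groups are of little use together. An adaptive procedure reads the key first and then samples within groups.

\subsection{Secrets and Shares}

Let $k$ be large, $m=\lfloor k^2/8\rfloor$ and $D=k^5$. Let $\mathbf F$ be the field with $Q=2^{k^3}$ elements. For $0\le j\le k$, consider polynomials over $\mathbf F$ in scalar variables $s_1,\dots,s_k$ and vector variables $z_1,\dots,z_j\in\mathbf F^D$. Let $\cP_j$ consist of those of degree less than $k$ in each scalar variable and of total degree at most one in each vector variable. The disjoint union $\cP$ of these \emph{levels} is a forest, in which the parent of $f\in\cP_j$ is $f|_{z_j=0}\in\cP_{j-1}$.

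For a \emph{group} $g\in[D]$, let $\iota(g)\in[k]$ be its residue modulo $k$, and let $\mathbf 1_g$ be the $g$th basis vector. For $\xi\in\mathbf F^\times$, the \emph{share} of $f\in\cP_j$ at $(g,\xi)$ is
\[
\big(f|_{s_{\iota(g)}=\xi},\ f|_{z_1=\xi\mathbf 1_g},\ \dots,\ f|_{z_j=\xi\mathbf 1_g}\big).
\]
Among shares with the same $g$ and distinct $\xi$:
\begin{itemize}
\item[(S1)] any $k$ determine $f$, by interpolation in the first entry;
\item[(S2)] any two determine the parent of $f$, by interpolation in the last entry.
\end{itemize}

\subsection{Points, Labels and Target}

The points are the pairs $n=(\xi,r)\in\mathbf F^\times\times\{\pm1\}^{\cP}$. There are $K=|\cP|^2$ \emph{keys}. Fix a table $g(n,\kappa)\in[D]$, indexed by points and keys, with two properties:
\begin{itemize}
\item[(T1)] For each $\xi$ and any $t\le m$ distinct keys, each pattern in $[D]^t$ occurs on a fraction between $\frac12D^{-t}$ and $\frac32D^{-t}$ of the points with first coordinate $\xi$.
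\item[(T2)] For any $m$ distinct points, each pattern in $[D]^m$ occurs on at least a fraction $\frac12D^{-m}$ of the keys.
\end{itemize}
A uniformly random table works. By Hoeffding's inequality and $2^{|\cP|}\ge K$, each condition fails with probability at most $2\exp(-KD^{-2m}/2)$. There are $\exp(O(m|\cP|))$ conditions, and $|\cP|\ge2^{k^k}\gg mD^{2m}$.

A \emph{label} consists of a key, a tuple in $\cP_k^{k+1}$, and signs $\varepsilon_0,\dots,\varepsilon_k$. Its \emph{level-$j$ truncation} keeps the first $j+1$ entries of the tuple and sets $z_{j+1}=\dots=z_k=0$. The number of labels $C_k=K(2|\cP_k|)^{k+1}$ satisfies $\log\log C_k\asymp k\log k$, since $\log|\cP_k|=k^k(D+1)^k\log Q$.

A \emph{node} is a pair $a=(\kappa,f)$ with $f\in\cP$, so the nodes form $K$ copies of the forest. For $f\in\cP_j$, a label \emph{matches} $a$ at $n=(\xi,r)$ if its key is $\kappa$ and its level-$j$ truncation is the share of $f$ at $(g(n,\kappa),\xi)$. A label that matches a node also matches its parent. Define Euclidean vectors indexed by the nodes:
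\[
u_n(c)_a:=\mathbf I[c\text{ matches }a\text{ at }n]\,\varepsilon_j\,r_f,\qquad \mu(y):=\frac1N\sum_nu_n(y_n).
\]
Given $C$, we choose $k$ with $C_k\le C<C_{k+1}$ and add $C-C_k$ labels that have no key and match nothing. The following is proved in the appendix.

\begin{proposition}\label{gap}
With $m$ queries, every nonadaptive procedure for $\mu$ has worst-case mean square error at least $k/32$. A two-round procedure has worst-case mean square error $O(k^{-1}\log k)$.
\end{proposition}

\subsection{Choice of Posterior Distribution}

\emph{Proof of Theorem \ref{lower}.} Flipping the signs of a label negates $u_n(c)$, so $\sum_cu_n(c)=0$. To draw $\theta\sim\nu$, choose a uniform node $a$. Then choose the predictions $h(\theta,x_n)$ independently, with class $c$ having probability $(1+u_n(c)_a)/C$. For the zero-one loss and uniform weights, $L(y)$ is within $N^{-1/2}$ in $L^2(\nu)$ of its conditional mean
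\[
1-1/C-\mu(y)_a/C .
\]
The map from $\mu$ to this function multiplies distances by $\gamma=(C^2K|\cP|)^{-1/2}$. Estimates transfer in one direction by this map, and in the other by orthogonal projection onto its image. Hence the minimax errors for $L$ are $\gamma$ times those for $\mu$, up to an additive $N^{-1/2}$.

We have $\log(1/\gamma)\le e^{O(k\log k)}$ and $\log N\gtrsim2^{k^k}$, so $N^{-1/2}\le\gamma/k$. Proposition \ref{gap} therefore gives a gain of order at least $k/\sqrt{\log k}$. Since $\Lambda\asymp k\log k$, the theorem follows. \hfill\rule{2mm}{2mm}

\section{Conclusions}

For approximating the full sample loss in a Hilbert norm under arbitrary labels, the largest gain from adaptive labeling is $(\log\log C)^{1-o(1)}$. This is a minimax statement. It does not exclude larger gains when the labels are known to be favorable, for instance realizable. The example behind the lower bound is artificial, and both of its errors are very small in absolute terms.

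Two questions remain. First, our bounds differ by a factor $(\log\log\log C)^{3/2}$. Second, the nonadaptive procedure comes from the minimax theorem, and we do not know whether an efficient procedure has the same guarantee.

\appendix

\subsection{Proof of Proposition \ref{bayes}}

Throughout, the problem is $M$-normalized. The first lemma bounds a projected version of the total norm $\sigma$ that appears in the coreset bounds of \cite{CB,DKP}. Its proof is the van Trees argument.

\begin{lemma}\label{sens}
For every symmetric operator $0\preceq P\preceq\mathrm{Id}$,
\[
\sigma(P):=\sum_n\max_c\|P^{1/2}v_n(c)\|\le14\sqrt{M+\tr P}.
\]
\end{lemma}

\begin{pf}
Choose maximizers $c_n\ne0$ and unit vectors $w_n$ with $\langle w_n,P^{1/2}v_n(c_n)\rangle=\|P^{1/2}v_n(c_n)\|$. Let $G$ be a standard Gaussian vector. Given $G$, label the points independently, using $c_n$ with probability $\pi_n=\frac12+\frac14\sin\langle w_n,G\rangle$ and $0$ otherwise. Put $\psi=\sum_n\pi_nv_n(c_n)$ and run $\mathcal A$. The gradient in $G$ of the log joint density of $G$ and the transcript is
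\[
\zeta=-G+\sum_{n\text{ queried}}\frac{\cos\langle w_n,G\rangle}{4}\,\frac{\mathbf I[y_n=c_n]-\pi_n}{\pi_n(1-\pi_n)}\,w_n .
\]
Given $G$, the summands in query order are martingale differences, and their scalar coefficients have conditional variance at most $1$. Thus $\|P^{1/2}\zeta\|_2^2\le\tr P+M$. Integration by parts for each transcript gives
\[
\E\langle\hat L-\psi,P^{1/2}\zeta\rangle=\E\operatorname{div}(P^{1/2}\psi)=\frac{\sigma(P)}{4\sqrt e}.
\]
Now apply Cauchy--Schwarz and (\ref{product}), noting that $8\sqrt e<14$.
\end{pf}

\begin{lemma}\label{width}
Let $q_n$ be fixed probability vectors and $0<\tau\le1$. Let $X=\sum_nv_n(f_n)$, where the $f_n$ are random and $|f_n(c)|\le\tau q_n(c)$. Then some fixed subspace $F$ has $\dim F\lesssim\tau M$ and $\|P_F^\perp X\|_2^2\lesssim\tau$.
\end{lemma}

\begin{pf}
Put $\Gamma=\E XX^T$, $B=(\Gamma+\mathrm{Id}/M)^{-1}$, $P=\Gamma B$ and $t=\tr P$. Since $B\Gamma B\preceq MP$,
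\[
t=\E\langle X,BX\rangle\le\tau\sum_{n,c}q_n(c)\langle v_n(c),B\Gamma Bv_n(c)\rangle^{1/2}\le\tau\sqrt M\,\sigma(P)\le14\tau\sqrt{M(M+t)} .
\]
Hence $t\le200\tau M$. Let $F$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue at least $1/M$. Each of these contributes at least $1/2$ to $t$. Each remaining eigenvalue $\gamma$ contributes at least $M\gamma/2$.
\end{pf}

The next lemma turns $\mathcal A$ into a compression scheme. A direct simulation is not enough, because $\mathcal A$ may seek out the rare points that are unusually informative. We therefore run it on many superposed copies.

Let $W,U$ be finite-valued random variables, and let $\varphi(r,q):=r\max\{0,\log(r/q)\}$ with $\varphi(0,q)=0$. A \emph{$(\lambda,i)$-source} is a family of nonnegative vectors $\rho_n=\rho_n(W,U)$ with $|\rho_n|\le1$, for which there are probability vectors $q_n=q_n(W)$ satisfying
\[
\E|\rho_n|\le\lambda,\qquad \E\sum_c\varphi(\rho_n(c),q_n(c))\le i\qquad\text{for all }n .
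\]
A \emph{summary} is a finite-valued variable generated from $(W,U)$ with fresh randomness.

\begin{lemma}\label{compress}
Let $X=\sum_nv_n(\rho_n)$ for a $(\lambda,i)$-source with $0<\lambda\le\min\{1,i\}$. There is a summary $T$ with
\[
I(U;T\mid W)\lesssim Mi\lambda^{1/5},\qquad \mmse(X\mid W,T)\lesssim\lambda^{1/2}.
\]
\end{lemma}

\begin{pf}
We construct a summary $T$, and a $(\lambda/4,\,i+\lambda/4)$-source $\rho'$ relative to $W'=(W,T)$ and $U$, such that
\begin{equation}\label{onestep}
I(U;T\mid W)\lesssim Mi\lambda^{1/5},\qquad \mmse\Big(X-\sum_nv_n(\rho_n')\,\Big|\,W'\Big)\lesssim\lambda^{1/2}.
\end{equation}
This suffices. On iterating, the first parameter becomes $4^{-r}\lambda$ and the second stays below $2i$. The informations add by the chain rule, and the root mean square errors add by the triangle inequality. Both series are geometric. The remainder has norm at most $N2^{-r}$, so we may stop after finitely many steps.

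\emph{Superposition.} Put $u=8i/\lambda$, $s=\lceil1/(8\lambda)\rceil$ and $\delta=\lambda^{1/4}$. Obtain $\bar\rho_n$ from $\rho_n$ by setting to zero the entries with $\rho_n(c)>e^uq_n(c)$. Then $\E|\rho_n-\bar\rho_n|\le i/u=\lambda/8$.

Take $s$ independent copies $(W^j,U^j)$ of $(W,U)$, written collectively as $(\mathbf W,\mathbf U)$. Given these, label each point $n$ independently as follows. With probability $1-\delta$ the point is \emph{erased} and has label $0$. Otherwise the copies are tried in order. Copy $j$ supplies label $c$ with probability $\bar\rho_n^j(c)$, and passes with the remaining probability. The first label supplied is used, and the label is $0$ if all copies pass.

Run $\mathcal A$ on these labels. Let $T_0$ be its transcript, extended to record for each query whether the point was erased and which copy, if any, supplied the label. The likelihood of $T_0$ factorizes over the copies. Hence $U^1,\dots,U^s$ are independent given $(\mathbf W,T_0)$.

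\emph{Information.} Compare with a reference process that has the same erasure probability, picks the supplying copy uniformly from $\{1,\dots,s,\text{none}\}$, and draws the label of copy $j$ from $q_n^j$. This process does not depend on $\mathbf U$. An erased query has log-likelihood ratio $0$, and any other query has log-likelihood ratio at most $u+\log(s+1)$. At most $\delta M$ queries are unerased in expectation. Since the copies are independent given $\mathbf W$,
\begin{equation}\label{info}
\sum_jI(U^j;T_0\mid\mathbf W)\le I(\mathbf U;T_0\mid\mathbf W)\le\delta M\big(u+\log(s+1)\big).
\end{equation}

\emph{Error.} The mean of the total loss given $(\mathbf W,\mathbf U)$ is $\delta G$, where
\[
G=\sum_n\sum_jv_n(\bar\rho_n^j)\prod_{j'<j}(1-|\bar\rho_n^{j'}|).
\]
Let $G_j=\E[G\mid\mathbf W,T_0,U^j]$. Given $(\mathbf W,T_0)$, the centered $G_j$ are projections of $G$ onto mutually orthogonal subspaces. With (\ref{product}), this gives
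\begin{equation}\label{error}
\sum_j\mmse(G_j\mid\mathbf W,T_0)\le\mmse(G\mid\mathbf W,T_0)\le4/\delta^2 .
\end{equation}
By averaging, fix $j$ whose terms in (\ref{info}) and (\ref{error}) are at most $2/s\le16\lambda$ times the right sides. Identify copy $j$ with $(W,U)$, and let $T$ consist of $T_0$ and the other $W^{j'}$. Then
\[
I(U;T\mid W)\lesssim M\lambda^{1/4}\big(i+\lambda\log(3/\lambda)\big)\lesssim Mi\lambda^{1/5},\qquad\mmse(G_j\mid W')\le64\lambda^{1/2}.
\]

\emph{The remainder.} Define
\[
\alpha_n=\prod_{j'<j}(1-|\bar\rho_n^{j'}|),\qquad \beta_n=\sum_{j''>j}\bar\rho_n^{j''}\prod_{j<j'<j''}(1-|\bar\rho_n^{j'}|),
\]
and let $a_n,b_n$ be their conditional means given $W'$. The variables $\alpha_n,\bar\rho_n,\beta_n$ are independent given $W'$. So, up to a function of $W'$,
\[
G_j=\sum_na_n\big(v_n(\bar\rho_n)-|\bar\rho_n|v_n(b_n)\big).
\]
Thus (\ref{onestep}) holds with $\rho_n':=(\rho_n-a_n\bar\rho_n)+a_n|\bar\rho_n|b_n$. This vector is nonnegative, and $|\rho_n'|\le|\rho_n|$ because $|b_n|\le1$. Conditional independence and then unconditional independence give
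\[
\E|\rho'_n|=\E|\rho_n-\bar\rho_n|+\E\Big[|\bar\rho_n^j|\Big(1-\prod_{j'\ne j}(1-|\bar\rho_n^{j'}|)\Big)\Big]\le\frac\lambda8+(s-1)\lambda^2\le\frac\lambda4 .
\]
Finally, complete $b_n$ to a probability vector $\tilde b_n\ge b_n$ and put $q_n'=(q_n+\tilde b_n)/2$. The function $\varphi$ is convex and homogeneous, hence subadditive, and it is nondecreasing in its first argument. Entrywise,
\[
\varphi(\rho_n',q_n')\le\varphi(\rho_n-a_n\bar\rho_n,q_n/2)+\varphi(a_n|\bar\rho_n|b_n,\tilde b_n/2)\le\varphi(\rho_n,q_n)+\rho_n'\log2 .
\]
So $\rho'$ is a $(\lambda/4,\,i+\lambda/4)$-source.
\end{pf}

We can now analyze \emph{Algorithm 1}.

\begin{lemma}\label{pin}
Let $y$ be a random labeling with $H(y_n)\le i_0$ for all $n$, where $i_0>0$. Put $\omega=i_0^{1/20}$ if $i_0\le1$, and $\omega=1+\log i_0$ otherwise. There are a fixed set $S$ and a subspace $F=F(y_S)$ with
\[
|S|\lesssim\omega M,\qquad\dim F\lesssim\min\{1,\omega\}M,\qquad\mmse(P_F^\perp L(y)\mid y_S)\lesssim\omega .
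\]
\end{lemma}

\begin{pf}
At the start of the step with parameter $i$, we have $I(U;y_n\mid y_S)\le i$ for all $n$. We track $\Delta=\mmse(P_F^\perp L(y)\mid y_S,U)$, which is initially $0$.

Put $W=y_S$. Let $\rho_n$ be the law of $y_n$ given $(W,U)$, and $q_n$ its law given $W$. Then $\E\,\mathrm{KL}(\rho_n\|q_n)\le i$, and $X:=\E[L(y)\mid W,U]=\sum_nv_n(\rho_n)$. Suppose we replace $U$ by a summary $T$, and $F$ by a larger subspace $F'(W)$. By Pythagoras, $\Delta$ increases by at most $\mmse(P_{F'}^\perp X\mid W,T)$. By the chain rule and data processing, the \textbf{while} loop then adds at most $2I(U;T\mid W)/i$ points.

\emph{Case $i>1$.} Since $\sum_c\varphi(\rho_n(c),q_n(c))\le\mathrm{KL}(\rho_n\|q_n)+1$, the family $\rho$ is a $(1,2i)$-source. Apply Lemma \ref{compress} and keep $F'=F$. The step adds $O(M)$ points and increases $\Delta$ by $O(1)$.

\emph{Case $i\le1$.} Put $\tau=i^{1/10}$ and write $\rho_n-q_n=f_n+\eta_n^+-\eta_n^-$. Here $f_n$ contains the entries of absolute value at most $\tau q_n(c)$, and $\eta_n^\pm$ are the positive and negative parts of the rest. Taylor's formula gives
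\[
r\log(r/q)-r+q\ge\frac{(r-q)^2}{2\max\{r,q\}},
\]
and the right side is at least $\tau|r-q|/4$ when $|r-q|>\tau q$. Hence $\E|\eta_n^\pm|\le4i/\tau$. Also
\[
\sum_c\varphi(\eta_n^+(c),q_n(c))\le\mathrm{KL}(\rho_n\|q_n)+|\eta_n^+|,\qquad\varphi(\eta_n^-(c),q_n(c))=0.
\]
So $\eta^+$ and $\eta^-$ are $(\min\{1,5i^{0.9}\},\,5i^{0.9})$-sources.

Apply Lemma \ref{compress} to each, with independent randomness, and let $T$ be the pair of summaries. They are independent given $(W,U)$, so $I(U;T\mid W)\lesssim Mi^{1.08}$. For each value of $W$, apply Lemma \ref{width} to $\sum_nv_n(f_n)$ and add the resulting subspace to $F$. The step adds $O(Mi^{0.08})$ points and $O(Mi^{0.1})$ dimensions. It increases $\Delta$ by $O(i^{0.45}+i^{0.1})$.

If $i_0>1$, there are $O(\omega)$ steps of the first kind, and otherwise there are none. The costs of the second kind form geometric series. By Pinsker's inequality, $\mmse(X\mid W)\to0$ as $i\to0$. We stop when this is at most $\omega$, and then $\mmse(P_F^\perp L(y)\mid y_S)\le\Delta+\omega$.
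\end{pf}

It remains to estimate the component in $F$. Since $F$ depends on the labels, the sampling probabilities cannot depend on it. The following truncation deals with this.

\begin{lemma}\label{truncate}
Let $(y,F)$ be a finite-valued random labeling and subspace, with $\PP(y_n\ne0)\le\lambda$ and $\dim F\le d$. Put $Z_n=\|P_Fv_n(y_n)\|$. For $0<\lambda'<1$ there are fixed thresholds $t_n\ge0$ with $\PP(Z_n>t_n)\le\lambda'$ and
\[
\sum_n\big\|Z_n\mathbf I[Z_n\le t_n]\big\|_2\lesssim\sqrt{\lambda M}+\sqrt d\,\log(4/\lambda').
\]
\end{lemma}

\begin{pf}
Let $z_{n,j}$ be the least $z\ge0$ with $\PP(Z_n>z)\le4^{-j}$. It vanishes when $4^{-j}\ge\min\{1,\lambda\}$, and $\PP(Z_n\ge z_{n,j})\ge4^{-j}$. Among $4^j$ independent copies of $(y,F)$, some copy has $Z_n\ge z_{n,j}$ with probability at least $1/2$. Apply Lemma \ref{sens} to the projection onto the sum of the $4^j$ subspaces, and take expectations. This gives
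\[
\sum_nz_{n,j}\le28\sqrt{M+4^jd}.
\]
Take $J=\lceil\log_4(1/\lambda')\rceil$ and $t_n=z_{n,J}$. Splitting at the quantiles, $\|Z_n\mathbf I[Z_n\le t_n]\|_2\le\sum_{j=1}^J2^{1-j}z_{n,j}$. Now sum over $n$, noting that only indices with $4^{-j}<\lambda$ contribute.
\end{pf}

\noindent\emph{Proof of Proposition \ref{bayes}.} Put $\lambda_0=1$, and $\lambda_r=4^{-r}/\log^2(C+14)$ for $r\ge1$. We define labelings $y^0=y,y^1,\dots$ with $\PP(y_n^r\ne0)\le\lambda_r$.

In pass $r$, apply Lemma \ref{pin} to $y^r$, obtaining $S_r$ and $F_r$. For $r=0$ we take $i_0=\log(C+14)$. For $r\ge1$ we take $i_0=3\sqrt{\lambda_r}\le1$, which is allowed since $H(y_n^r)\le\lambda_r\log(eC/\lambda_r)\le3\sqrt{\lambda_r}$. Then apply Lemma \ref{truncate} to $(y^r,F_r)$ with $\lambda'=\lambda_{r+1}$. Set $y_n^{r+1}=y_n^r$ if $Z_n>t_n$, and $y_n^{r+1}=0$ otherwise. We have
\begin{equation}\label{pass}
L(y^r)=P_{F_r}^\perp L(y^r)+\sum_n\mathbf I[Z_n\le t_n]P_{F_r}v_n(y_n^r)+P_{F_r}L(y^{r+1}).
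\end{equation}

The first term is estimated from $y^r_{S_r}$, and the third by projecting the estimate from the later passes. For the middle term, put $s_n=\|Z_n\mathbf I[Z_n\le t_n]\|_2$ and $B_r=\sum_ns_n$. Query each point with $s_n>0$ independently with probability $\min\{1,b_rs_n/B_r\}$, and weight its summand by the inverse probability. This uses at most $b_r$ expected queries and has mean square error at most $B_r^2/b_r$.

For $r=0$ we have $B_0\lesssim\Lambda\sqrt M$, and we take $b_0=\Lambda M$. This pass uses $O(\Lambda M)$ expected queries and contributes $O(\sqrt\Lambda)$ to the root mean square error.

For $r\ge1$ we have $\omega\lesssim\lambda_r^{1/40}$, so
\[
B_r\lesssim\sqrt M\big(\lambda_r^{1/2}+\lambda_r^{1/80}\log(16/\lambda_r)\big)\lesssim\sqrt M\lambda_r^{1/100}.
\]
Take $b_r=M\lambda_r^{1/100}$. The pass uses $O(M\lambda_r^{1/100})$ expected queries and contributes $O(\lambda_r^{1/200})$ to the error. These sum to $O(M)$ and $O(1)$. We stop once $\|L(y^r)\|_2\le1$ and estimate that term by zero.

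Let $S$ be the union of all the sets used. Its distribution depends only on the law of $y$, and it is independent of $y$. By induction on $r$, both $y_S^r$ and $F_r$ are functions of $y_S$. So the estimate can be formed after all queries have been made. Averaging over the sampling fixes $S$. \hfill\rule{2mm}{2mm}

\subsection{Proof of Proposition \ref{gap}}

For a labeling $y$, let $\alpha_a$ be the fraction of points at which node $a$ is matched. Then $|\mu_a|\le\alpha_a$. Call $a$ \emph{heavy} if $\alpha_a>1/m$, and \emph{light} otherwise. An \emph{antichain} is a set of nodes none of which is an ancestor of another.

\begin{lemma}\label{antichain}
Two nodes of an antichain are both matched on at most a fraction $4^{-m}$ of the points. If an antichain has at most $2^m$ nodes, or consists of heavy nodes, then $\sum\alpha_a\le2$ over it.
\end{lemma}

\begin{pf}
Nodes with different keys are never matched together. If the keys agree, pass to distinct ancestors on a common level. By (S1), their shares agree at fewer than $k$ values of $\xi$ in each group. By (T1), this covers a fraction at most $3k/(Q-1)\le4^{-m}$ of the points. The bound for at most $2^m$ nodes now follows from Bonferroni's inequality. It rules out an antichain of $2m$ heavy nodes, and so applies to every heavy antichain.
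\end{pf}

\begin{lemma}\label{light}
On each level, $\sum_{a\text{ light}}\mu_a^2\lesssim m^{-1}\log k$.
\end{lemma}

\begin{pf}
We use the level-1 inequality \cite[Section 5.4]{OD} in the following form. If $r$ is a uniform sign vector and $\chi(r)\in\{0,\pm1\}$ is nonzero with probability $w$, then $\sum_f(\E\chi r_f)^2\lesssim w^2\log(e/w)$. Indeed, a linear form in $r$ with unit coefficient vector is sub-Gaussian, so its absolute value integrates to $O(w\sqrt{\log(e/w)})$ over any event of probability $w$.

Fix a level $j$. For each $\xi$, partition the vectors $r$ into blocks $B$ according to three data: the key $\kappa$ of the label at $n=(\xi,r)$, the group $g(n,\kappa)$, and the level-$j$ truncation. Labels without a key are discarded. Let $w_B$ be the density of $B$, and put
\[
\tilde w_B=w_B\log(e/w_B),\qquad\chi_B(f)=\E_r[\mathbf I_B\,\varepsilon_jr_f].
\]
Then $\sum_f\chi_B(f)^2\lesssim w_B\tilde w_B$. For each $\xi$, a node $a=(\kappa,f)$ is matched on a union of at most $D$ blocks, which we denote by $B\sim a$. By Cauchy--Schwarz,
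\[
\mu_a^2=\Big(\E_\xi\sum_{B\sim a}\chi_B(f)\Big)^2\le\Big(\E_\xi\sum_{B\sim a}\tilde w_B\Big)\Big(\E_\xi\sum_{B\sim a}\frac{\chi_B(f)^2}{\tilde w_B}\Big).
\]
By concavity, the first factor is at most $\alpha_a\log(eD/\alpha_a)$, which is $O(m^{-1}\log k)$ for light nodes. Each block has a single key, so the second factors sum over the level to $O(\E_\xi\sum_Bw_B)=O(1)$.
\end{pf}

\noindent\emph{The two-round procedure.} Let $b$ be the largest power of two with $b(3+\log_2b)\le m$, so that $b\asymp k^2/\log k$.

In the first round, query two independent samples, each of $b$ independent uniform points. Let $\mathcal K$ be the set of keys seen in the first sample. Partition the points into \emph{cells} according to $(g(n,\kappa))_{\kappa\in\mathcal K}$.

In the second round, for each $t=1,2,4,\dots,b$, query $b/t$ independent batches of size $t$. A batch is formed by taking the cell of a uniform point and drawing $t$ independent uniform points from it.

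\emph{List} a node with key in $\mathcal K$ if it is matched at $k$ points of one batch with distinct $\xi$, or if one of its children is matched at two such points. For a listed node, estimate $\mu_a$ by the mean of $u_n(y_n)_a$ over the second sample of the first round. Estimate all other coordinates by $0$.

By (S1) and (S2), each subset of the queried points accounts for at most one listed node per level. So each level has at most $2^m$ listed nodes. The estimating sample is independent of the list, and coordinate $a$ has variance at most $\alpha_a/b$. By Lemma \ref{antichain}, listed nodes contribute at most $2(k+1)/b$ to the mean square error. By Lemma \ref{light}, unlisted light nodes contribute $O(k/b)$.

For the unlisted heavy nodes, first condition on $\mathcal K$. Fix a set of points of density $\alpha$ and an integer $d\ge1$, and let $\phi$ be the density of the set in a random cell. Say that a batch \emph{succeeds} if it contains $d$ points of the set with distinct $\xi$. If $t\phi\ge d$, a batch of size $t$ hits the set at least $d$ times with probability at least $1/2$, since a binomial median is at least the integer part of the mean. By (T1), a value of $\xi$ repeats with probability at most $3b^2/(Q-1)\le1/4$. The expected number of successful batches is therefore at least
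\[
\sum_t\frac b{4t}\PP(\phi\ge d/t)\ge\frac b{8d}\E\big[\phi\,\mathbf I[\phi\ge d/b]\big]\ge\frac{b\alpha}{8d}-\frac18 .
\]
The batches are independent, so all fail with probability at most $e^{1/8-b\alpha/(8d)}$.

Let $\alpha_a^+\le\alpha_a$ be the largest value of $\alpha$ among the children of $a$, or $0$ if there are none. The key of $a$ is missed with probability at most $e^{-b\alpha_a}$. Using $d=k$ and $d=2$,
\begin{equation}\label{miss}
\PP(a\text{ unlisted})\le3\min\big\{e^{-b\alpha_a/(8k)},\ e^{-b\alpha_a^+/16}\big\}.
\end{equation}
A heavy node with $\alpha_a^+\ge\alpha_a/2$ contributes at most $3\alpha_a^2e^{-b\alpha_a/32}\lesssim\alpha_a/b$. Applying Lemma \ref{antichain} on each level, these contributions sum to $O(k/b)$.

The heavy nodes with $\alpha_a^+<\alpha_a/2$ and $\beta<\alpha_a\le2\beta$ form an antichain, \emph{across all levels}. They contribute at most $12\beta e^{-b\beta/(8k)}$, and the sum over dyadic $\beta$ is $O(k/b)$. Altogether the mean square error is $O(k/b)=O(k^{-1}\log k)$.

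\medskip
\noindent\emph{Nonadaptive procedures.} Choose a key $\kappa$ and a polynomial $f\in\cP_k$ uniformly and independently. Let $f_j$ be the ancestor of $f$ on level $j$, with $f_k=f$. Label each point $n=(\xi,r)$ with the key $\kappa$, the share of $f$ at $(g(n,\kappa),\xi)$, and the signs $\varepsilon_j=r_{f_j}$. Then $\mu_{(\kappa,f_j)}=1$ for every $j$. By Lemma \ref{antichain}, all other coordinates have absolute value at most $4^{-m}$.

It suffices to bound the average error of a deterministic procedure that queries $m$ distinct points $n_t=(\xi_t,r_t)$. Put $g_t=g(n_t,\kappa)$. Call $\kappa$ \emph{good} if the $g_t$ are distinct and each residue modulo $k$ occurs fewer than $k$ times among them. By (T2), this has probability at least
\[
\frac12\Big(1-\frac{m^2}D-k\binom mk k^{-k}\Big)\ge\frac12\Big(1-\frac1{64k}-k(e/8)^k\Big)\ge\frac14 .
\]
For a good key, the polynomial
\[
f^*=\prod_{t=1}^m(s_{\iota(g_t)}-\xi_t)\ \prod_{j=1}^k\Big(1-\sum_{t=1}^m\frac{z_{j,g_t}}{\xi_t}\Big)
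\]
belongs to $\cP_k$. All its queried shares vanish, and its ancestor on level $0$ is nonzero.

Partition $\cP_k$ into lines $f+\mathbf Ff^*$. The $Q$ polynomials on a line have distinct ancestors on every level. So their targets $\mu$ are at pairwise squared distance at least $2(k+1)(1-4^{-m})^2>k$. Their answers differ only in the signs, so the procedure has at most $2^{m(k+1)}\le Q/2$ outputs on the line. Each output is within $\sqrt k/2$ of at most one of these targets. The mean square error is therefore at least $\frac14\cdot\frac12\cdot\frac k4=k/32$. \hfill\rule{2mm}{2mm}

\end{document}
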